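# Optimal Distributed Tracking of the Outer Approximation of the Intersection of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each agent of a network measures a time-varying ellipsoid in $\mathbb R^n$, and all agents must track the outer Löwner–John approximation of the intersection. The existing convergence theorem for this problem gives no rate. We determine the best possible tracking error. Let $D$ be the diameter of the network and $\varepsilon$ the relative variation of the inputs per step. We give an algorithm that sends one matrix per message, always returns an outer approximation, and has objective error $O(D\varepsilon)$ for fixed $n$, whatever the number of agents. It allows directed time-varying graphs and nonsmooth objectives, and it is exact in finite time for constant inputs. For the log-determinant objective, no valid algorithm has worst-case error below $nD\varepsilon$, and an extension of ours attains $(1+\gamma)nD\varepsilon$ for any $\gamma>0$ when $D\varepsilon$ is small. We also show that the existing algorithm can have error of order $\sqrt\varepsilon$ and need not converge in finite time.

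**Index Terms.** Consensus, cutting planes, distributed optimization, ellipsoidal methods, tracking.

## I. Introduction

When several sensors bound the same quantity by ellipsoids, their joint information is the intersection. The outer Löwner–John method covers this set with one ellipsoid by optimizing a convex combination of the defining matrices. The same program selects the weights in Covariance Intersection [3]. In a network the matrices are held by different agents and change while messages travel, so the solution has to be tracked.

Sebastián, Aldana-López, Aragüés, Montijano and Sagüés [1] gave the first algorithm for this task. Their Theorem 1 states that the estimates are globally feasible and bounded, and that they eventually stay within any prescribed distance of the optimum if the inputs vary slowly enough. It also states that constant inputs are handled exactly in finite time. Neither the admissible variation nor the transient is quantified.

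In this work we obtain a quantitative theorem, for a different algorithm, and show that its error is optimal. Our hypotheses on the objective and the graph are weaker than those of [1], but the agents need a bound on the diameter (Sec. III). The algorithm maintains a small set of discounted inputs and selects new ones by means of an ellipsoid inscribed in the dual feasible cone (Sec. IV). Its error decays geometrically to a level linear in $D\varepsilon$, with no factor $\log(1/\varepsilon)$ and no dependence on the number of agents (Sec. V). For the log-determinant we identify the sharp constant, and we show that the optimal error in Frobenius norm has order $\sqrt{nD\varepsilon}$ (Sec. VI). Two examples show that the algorithm of [1] cannot give the same objective error or finite-time exactness (Sec. VII).

## II. Related Work

The closest works are [1] and its continuous-time predecessor [2], which treats constant inputs. From [1] we take the problem and the idea of discounting old information to preserve feasibility. For $n=1$ the problem is dynamic max-consensus, where Deplano, Franceschelli and Giua [4] obtain an error linear in the diameter and in the input variation. We extend that order of accuracy to matrices, where the optimum combines several inputs.

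For constant data, constraints consensus [5] solves LP-type problems in finite time by exchanging bases, so finite-time exactness is not new in itself. Cutting-plane consensus [6] and the protocols of [7] also address static programs. Restarting a geometrically convergent static method loses a logarithmic factor in the tracking error, because the inputs move during each run. Running methods for time-varying optimization [8] bound the error in terms of the displacement of the optimizer. Here that displacement can be of order $\sqrt\varepsilon$ in one step.

Our tools come from centralized optimization. We use the method of inscribed ellipsoids [9], and Lemmas 2 and 3 are variants of Khachiyan's volume inequality [10]. Shallow cuts and tests along the axes of an ellipsoid appear in [11]. Alternating cuts with reductions of a barrier weight appears in [12]. Section VI adapts the idea of geometric coresets [13] and Topkis's pipelining argument [14]. What we add is a comparison between the stored and the true programs that is stable under drift and holds at every instant.

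## III. Problem Statement

**Notation.** $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the symmetric, positive semidefinite and positive definite matrices, with the Frobenius inner product. We write $\operatorname{co}$ and $\operatorname{cone}$ for convex and conic hulls. For a finite set $\mathcal A\subset\mathbb S^n_{++}$, let
$$\mathcal H(\mathcal A)=\{Q:\ 0\preceq Q\preceq X\text{ for some }X\in\operatorname{co}\mathcal A\}.$$
Put $m=n(n+1)/2+1$ and $L=m\log(4\sqrt m)$. Since $m\ge2$,
$$m\log2\le\tfrac25L,\qquad m(1+\log2)\le L-\tfrac1{40}.\tag{1}$$

At instant $k\ge0$, agent $i\in\{1,\dots,\mathsf N\}$ measures $P_i[k]\in\mathbb S^n_{++}$. We call $A_i[k]=P_i[k]^{-1}$ its *input*. Its ellipsoid is $\{x:x^\top A_i[k]x\le1\}$.

**Assumption 1.** There are $0<\underline p\le\overline p$ and $0<\underline\theta\le1\le\overline\theta$ such that, for all $i$ and $k$,
$$\underline pI\preceq P_i[k]\preceq\overline pI,\qquad \underline\theta P_i[k]\preceq P_i[k+1]\preceq\overline\theta P_i[k].$$

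Set $\varepsilon=\log(\overline\theta/\underline\theta)$, $\kappa=\overline p/\underline p$ and $\mathcal U=\{Q:0\preceq Q\preceq I/\underline p\}$. The agents must track
$$Q^*[k]\in\arg\min_{Q\in\mathcal C^*[k]}f(Q),\qquad \mathcal C^*[k]=\mathcal H(\{A_1[k],\dots,A_{\mathsf N}[k]\}).\tag{2}$$
The optimal value is $f^*[k]$. Every matrix in $\mathcal C^*[k]$ defines an outer approximation of the intersection.

**Assumption 2.** The function $f:\mathbb S^n\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, finite on $\mathbb S^n_{++}$ and infinite outside $\mathbb S^n_+$. There is $G>0$ with $f(Q/2)\le f(Q)+G$ for all $Q\in\mathcal U$.

By compactness, this covers every convex function that is continuous on $\mathbb S^n_+$, hence every function in Assumption 2 of [1]. It covers $-\log\det Q$ with $G=n\log2$. With $G=\log2$ it covers the nonsmooth $-\log\lambda_{\min}(Q)$, and also $\log\operatorname{tr}Q^{-1}$, which has the same minimizers as $\operatorname{tr}Q^{-1}$.

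Communication is synchronous, over a graph that may be directed and time-varying. Messages of round $k$ are computed at instant $k-1$ and received at instant $k$.

**Assumption 3.** A message flooded from any agent at any instant reaches all agents within $D\ge1$ rounds. The agents know an integer $T\ge D$.

For a fixed graph, $D$ is the diameter. As in [1], local convex programs are solved exactly.

## IV. Distributed Outer Ellipsoid Computation

Identify $\mathbb S^n\times\mathbb R$ with $\mathbb R^m$, with orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$. Define *input cuts* $a(A)=(-A,1)$ and *cone cuts* $r(u)=(uu^\top,0)$, $u\neq0$. Let $\mathcal R$ be the set of all cone cuts. Let $\mathcal R_0$ consist of those for which $u$ is a sum of two, possibly equal, coordinate vectors. It is a basis of $\mathbb S^n\times\{0\}$.

A *model* is a set $\mathcal S=a(\mathcal A)\cup\mathcal R'$. Here $\mathcal A\subset\mathcal U\cap\mathbb S^n_{++}$ is finite and nonempty, and $\mathcal R'$ is either $\mathcal R$ or a finite subset of $\mathcal R$ containing $\mathcal R_0$. For $0<c\le1$, we write $c\mathcal S=a(c\mathcal A)\cup\mathcal R'$.

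For $y=(Y,t)$, the dual objective is the concave, upper semicontinuous function
$$g(y)=\inf_Q\{f(Q)-\langle y,a(Q)\rangle\}=\inf_Q\{f(Q)+\langle Y,Q\rangle\}-t.$$
For the log-determinant, $g(y)=n+\log\det Y-t$. Given a weight $\tau>0$, consider the convex program
$$\Psi_\tau(\mathcal S)=\max_{y\in\mathbb R^m,\ B\in\mathbb S^m_{++}}\big\{g(y)+\tau\log\det B:\ \|Ba\|\le\langle y,a\rangle\ \ \forall a\in\mathcal S\big\}.\tag{3}$$
The constraints say that the ellipsoid with center $y$ and shape $B$ lies in the dual cone of $\mathcal S$. We will show that (3) has a unique maximizer $(y,B)$, called the *center* of $\mathcal S$. A cut $a$ is *violated* if $\langle y,a\rangle<\|Ba\|/4$ at the center.

Time is divided into epochs. Epoch $\ell$ consists of the instants $\ell T\le k<(\ell+1)T$ and the round following each of them.

> **Algorithm 1** (agent $i$; parameters $T,G,\overline\theta,\tau_{\min}$).
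>
> At $k=0$, set $\mathcal S=\mathcal R_0$ and $\tau=G/m$, and propose $A_i[0]$.
>
> In every round, send the lexicographically smallest known proposal of the current epoch, if there is one. The smallest at the end of the epoch is the *winner*.
>
> At $k=\ell T$, $\ell\ge1$:
>
> 1. If the previous epoch had a winner $A$, add $a(A)$ to $\mathcal S$. Otherwise set $\tau\leftarrow\max\{\tau/2,\tau_{\min}\}$.
> 2. Set $\mathcal S\leftarrow\overline\theta^{-T}\mathcal S$ and compute the center $(y,B)$.
> 3. While the matrix part of some point $y\pm B\mathbf e_j/4$ has a negative eigenvalue, add $r(u)$ for a corresponding eigenvector $u$ and recompute the center.
> 4. Delete cuts one at a time, as long as $\mathcal S$ remains a model with the same value $\Psi_\tau$.
> 5. Propose $A_i[k]$ if $a(A_i[k])$ is violated.
>
> At every instant $k$ of epoch $\ell$, let $\mathcal A[k]$ be the set of matrices in the input cuts of $\mathcal S$, multiplied by $\overline\theta^{-(k-\ell T)}$. Output
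> $$Q_i[k]\in\arg\min_{Q\in\mathcal C_i[k]}f(Q),\qquad\mathcal C_i[k]=\mathcal H(\mathcal A[k]\cup\{A_i[k]\}).$$

Choices in steps 3 and 4 follow a common deterministic rule. By Assumption 3 all agents obtain the same winner, so they hold the same $\mathcal S$ and $\tau$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $160\,GT\varepsilon\le\tau_{\min}\le G/m$. Put $K_0=(40L+160m\log\kappa+3)T$. Under Algorithm 1, every agent $i$ satisfies the following.

1. *(Robustness)* $\mathcal C_i[k]\subseteq\mathcal C^*[k]$ for all $k$.
2. *(Boundedness)* $Q_i[k]\preceq I/\underline p$ for all $k$. Each message has at most one matrix, and at most $m(m+5)/2+1$ cuts remain after step 4.
3. *(Convergence)* For all $k\ge K_0$,
$$0\le f(Q_i[k])-f^*[k]\le5L\max\Big\{\tau_{\min},\ \frac Gm\,2^{-(k-K_0)/(81LT)}\Big\}.\tag{4}$$
4. *(Exactness)* Let $\varepsilon=\tau_{\min}=0$. Let $\Delta$ be the smallest positive value of $\min_{\mathcal H(\mathcal A)}f-f^*$ over nonempty sets $\mathcal A$ of inputs, or $+\infty$ if there is none. Then $Q_i[k]$ solves (2) for all
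$$k>K_0+81LT\log_2\max\{1,\,5LG/(m\Delta)\}.$$

With $T=D$ and the smallest admissible $\tau_{\min}$, the steady-state error is at most $800\,LGD\varepsilon$. The mechanism is as follows. A winner lowers $\Psi_\tau(\mathcal S)$ by a fixed multiple of $\tau$, which exceeds the effect of one epoch of drift. An epoch without a winner certifies that the model is already accurate.

The next theorem shows that the order $D\varepsilon$ is optimal and gives the best constant. Call an algorithm *valid* if $Q_i[k]\in\mathcal C^*[k]$ for all $i$, all $k$ and all inputs satisfying Assumption 1.

**Theorem 2.** Let $f=-\log\det$.

1. *(Lower bounds)* Fix a strongly connected graph of diameter $D$, and let $\kappa\ge4$, $D\varepsilon\le1/4$ and $k\ge D$. Consider any deterministic algorithm, with messages of any size. If it is valid, there are admissible inputs and an agent $i$ with
$$f(Q_i[k])-f^*[k]\ge nD\varepsilon.$$
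If $n\ge2$, whether or not it is valid, there are admissible inputs and an agent $i$ with
$$\|Q_i[k]-Q^*[k]\|_F\ge\sqrt{nD\varepsilon}/(6\underline p).$$
2. *(Attainment)* For every $n$ and $\gamma\in(0,1]$ there are positive constants $c_0,C_0,M_0,D_0$ with the following property. Let Assumptions 1 and 3 hold with $D$ known and $0<D\varepsilon\le c_0$. Then a valid extension of Algorithm 1 satisfies
$$f(Q_i[k])-f^*[k]\le(1+\gamma)nD\varepsilon,\qquad\|Q_i[k]-Q^*[k]\|_F\le2\sqrt{nD\varepsilon}/\underline p$$
for all $i$ and all $k\ge C_0D\log(\kappa/(D\varepsilon))$. Each message has at most $M_0$ matrices, each tagged with a nonnegative integer below $M_0$. If the graph is fixed and $D\ge D_0$, one tagged matrix per message suffices.

**Remark 1.** Bound (4) gives the norm statement of [1] for Algorithm 1. Suppose $f$ is continuous and strictly convex on $\mathcal U$. Let $\omega(\delta)>0$ be the minimum of $f(Q)+f(Q')-2f(\frac{Q+Q'}2)$ over $Q,Q'\in\mathcal U$ with $\|Q-Q'\|\ge\delta$. Since $\mathcal C^*[k]$ is convex, an objective error below $\omega(\delta)$ forces $\|Q_i[k]-Q^*[k]\|<\delta$. The function $-\log\det$ is $\underline p^2$-strongly convex on $\mathcal U$, so in that case
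$$\|Q_i[k]-Q^*[k]\|_F^2\le2\big(f(Q_i[k])-f^*[k]\big)/\underline p^2.\tag{5}$$

**Remark 2.** Algorithm 1 uses neither identifiers nor $\mathsf N$. On a fixed undirected graph with identifiers, a bound $D\le T\le2D$ can be computed in $O(D)$ preliminary rounds, by electing a leader [15] and doubling the depth of its breadth-first tree.

## V. Convergence Analysis

We first study program (3). We then analyze one epoch with the inputs held constant, and finally account for their variation.

### A. Auxiliary results

For a model $\mathcal S=a(\mathcal A)\cup\mathcal R'$, define the closed convex set
$$\mathcal M=\{Q:a(Q)\in\operatorname{cone}\mathcal S\}=\operatorname{co}\mathcal A-\operatorname{cone}\{uu^\top:r(u)\in\mathcal R'\},$$
and let $v(\mathcal S)=\min_{\mathcal M}f$. The compact set $\mathcal M\cap\mathbb S^n_+$ is contained in $\mathcal H(\mathcal A)$, with equality if $\mathcal R'=\mathcal R$. Call $y$ *dual feasible* for $\mathcal S$ if $\langle y,a\rangle\ge0$ for all $a\in\mathcal S$.

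**Lemma 1.** Let $\mathcal S,\mathcal S'$ be models and $\tau>0$.

1. The maximum of $g$ over dual feasible points is attained and equals $v(\mathcal S)$.
2. The maximum in (3) is finite and attained. Every maximizer satisfies $g(y)\ge v(\mathcal S)-m\tau$.
3. If $\mathcal S\subseteq\operatorname{cone}\mathcal S'$, every pair feasible in (3) for $\mathcal S'$ is feasible for $\mathcal S$. Hence $\Psi_\tau(\mathcal S)\ge\Psi_\tau(\mathcal S')$. Moreover,
$$v(\mathcal S)-v(\mathcal S')\le2\big(\Psi_\tau(\mathcal S)-\Psi_\tau(\mathcal S')\big)+2m\tau\log2.$$
4. If $m\tau\le G$ and $0<c\le1$, then $\Psi_\tau(c\mathcal S)\le\Psi_\tau(\mathcal S)+4G\log(1/c)$.

*Proof.* For item 1, a dual feasible $y$ satisfies $g(y)\le f(Q)$ for all $Q\in\mathcal M$. Conversely, let $Q$ minimize $f$ on $\mathcal M$. This set meets the interior of the domain of $f$. By the subgradient optimality condition [16, Thm. 27.4], there is $Y$ with $-Y\in\partial f(Q)$ and $\langle Y,X\rangle\le\langle Y,Q\rangle$ for all $X\in\mathcal M$. Then $y^\circ=(Y,\langle Y,Q\rangle)$ is dual feasible and $g(y^\circ)=f(Q)$.

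For item 2, take $y=y^\circ+(I,1+n/\underline p)$. Then $g(y)$ is finite, $\langle y,a(A)\rangle\ge1$ for $A\in\mathcal A$, and $\langle y,r\rangle\ge\|r\|$ for $r\in\mathcal R'$. With a small multiple of the identity as $B$, this is a feasible pair of finite value.

Next choose $A\in\mathcal A$ and a small $\zeta>0$, so that $a(A)+\zeta\sum_{r\in\mathcal R_0}r=a(Q_0)$ with $Q_0\succ0$. The cuts in this sum form a basis of $\mathbb R^m$. Thus there are $c_1,c_2>0$ such that all feasible pairs satisfy
$$\|B\|\le c_1\|y\|,\qquad g(y)\le f(Q_0)-\langle y,a(Q_0)\rangle\le f(Q_0)-c_2\|y\|.$$
The feasible superlevel sets of the objective are therefore compact, and a maximizer $(y,B)$ exists. Comparing it with $((1-s)y+sy^\circ,(1-s)B)$ gives
$$s\big(v(\mathcal S)-g(y)\big)+m\tau\log(1-s)\le0.$$
Divide by $s$ and let $s\downarrow0$.

For item 3, the first claim holds because $a\mapsto\|Ba\|-\langle y,a\rangle$ is sublinear. Let $(y,B)$ be a maximizer for $\mathcal S'$. The pair $((y+y^\circ)/2,B/2)$ is feasible for $\mathcal S$, so
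$$\Psi_\tau(\mathcal S)\ge\Psi_\tau(\mathcal S')+\tfrac12\big(v(\mathcal S)-g(y)\big)-m\tau\log2.$$
Now use $g(y)\le v(\mathcal S')$.

For item 4, let $(y,B)$ be a maximizer for $c\mathcal S$, with $y=(Y,t)$, and let $Q\in\mathcal U$ attain $v(c\mathcal S)$. Since $\langle Y,Q\rangle\le t$,
$$f(Q)-m\tau\le g(y)\le f(Q/2)+\tfrac12\langle Y,Q\rangle-t\le f(Q)+G-\tfrac t2.$$
Hence $t\le4G$. The symmetric map $J(X,s)=(X,s/c)$ fixes cone cuts and sends $a(A)$ to $a(cA)/c$. So $(Jy,(JB^2J)^{1/2})$ is feasible for $\mathcal S$. Its determinant is at least $\det B$, and $g(Jy)=g(y)-t(1/c-1)$. This gives
$$\Psi_\tau(c\mathcal S)\le\Psi_\tau(\mathcal S)+4G(1/c-1).$$
Apply this inequality $j$ times with $c^{1/j}$ in place of $c$, and let $j\to\infty$. ∎

The next lemma says that nearly optimal pairs are close to a maximizer. With $\eta=0$ it proves that the center is unique.

**Lemma 2.** Let $(y,B)$ maximize (3), and let $(y',B')$ be feasible with value at least $\Psi_\tau(\mathcal S)-\eta\tau$. For any $a\in\mathbb R^m$, put $h=\|Ba\|$ and $h'=\|B'a\|$. Then
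$$(h-h')^2\le4(e^\eta-1)hh',\qquad\langle y-y',a\rangle^2\le4(e^\eta-1)hh'.$$

*Proof.* Let $W=(B^{-1}B'^2B^{-1})^{1/2}$, with eigenvalues $\omega_j$. Then $\|B'a\|=\|WBa\|$ and $\det W=\det B'/\det B$. Put $\bar y=(y+y')/2$.

Choose $B''\succ0$ with $\|B''a\|=\|\frac12(I+W)Ba\|$ for all $a$. By the triangle inequality, $(\bar y,B'')$ is feasible. Concavity of $g$ and optimality give
$$\prod_j\frac{1+\omega_j}{2\sqrt{\omega_j}}\le e^{\eta/2}.$$
Each factor is at least one, so every $\omega_j$ lies in the interval $\{\omega:(1+\omega)^2\le4e^\eta\omega\}$. For $a\ne0$, the ratio $h'/h$ lies between the extreme eigenvalues, hence in this interval. This is the first inequality.

Now put $z=y-y'$ and $H=BWB+\frac14zz^\top$. By Cauchy–Schwarz, $a^\top BWBa\le hh'$ for every $a$. For $a\in\mathcal S$ it follows that
$$a^\top Ha\le\langle y,a\rangle\langle y',a\rangle+\tfrac14\langle z,a\rangle^2=\langle\bar y,a\rangle^2.$$
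Thus $(\bar y,H^{1/2})$ is feasible. Since
$$\det H=\det B\,\det B'\,\big(1+\tfrac14z^\top(BWB)^{-1}z\big),$$
optimality gives $z^\top(BWB)^{-1}z\le4(e^\eta-1)$. Finally, for every $a$ we have $\langle z,a\rangle^2\le z^\top(BWB)^{-1}z\cdot a^\top BWBa$, which gives the second inequality. ∎

**Lemma 3.** Adding a violated cut to a model decreases $\Psi_\tau$ by at least $\tau/20$.

*Proof.* Let $a$ be the cut, $(y',B')$ the new center and $\eta\tau$ the decrease. In the notation of Lemma 2, $\langle y'-y,a\rangle\ge h'-h/4$. With $x=\sqrt{h'/h}$, that lemma gives
$$2\sqrt{e^\eta-1}\ge\max\Big\{\frac1x-x,\ x-\frac1{4x}\Big\}.$$
The first term decreases in $x$ and the second increases. They meet at $x^2=5/8$, with value $\sqrt{9/40}$. Hence $\eta\ge\log(169/160)>1/20$. ∎

### B. Constant inputs

Each cut added in step 3 is violated, because $\langle y,r\rangle<|\langle\mathbf e_j,Br\rangle|/4$. During that step $\Psi_\tau(\mathcal S)$ is bounded below by $\Psi_\tau(\mathcal S\cup\mathcal R)$, so the loop ends by Lemma 3. When it ends,
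$$\langle y,r\rangle\ge\tfrac14\|Br\|_\infty\ge\frac{\|Br\|}{4\sqrt m}\qquad\text{for all }r\in\mathcal R.\tag{6}$$
Step 4 does not change the center, by uniqueness.

For $\ell\ge1$, let $\mathcal S_\ell$ and $\tau_\ell$ be the model and the weight after step 4 at instant $\ell T$. For $k$ in epoch $\ell$, define
$$\mathcal S[k]=\overline\theta^{-(k-\ell T)}\mathcal S_\ell,\qquad\mathcal S^*[k]=\{a(A_i[k])\}_{i=1}^{\mathsf N}\cup\mathcal R.$$
Then $v(\mathcal S^*[k])=f^*[k]$. Every matrix in $\mathcal A[k]$ has the form $\overline\theta^{-(k-s)}A_j[s]$ with $s\le k$, and Assumption 1 gives
$$\overline\theta^{-(k-s)}A_j[s]\preceq A_j[k].\tag{7}$$
If $A\preceq A'$, then $a(A)\in a(A')+\operatorname{cone}\mathcal R$. Hence $\mathcal S[k]\subseteq\operatorname{cone}\mathcal S^*[k]$, and the potential
$$\Phi[k]=\big(\Psi_{\tau_\ell}(\mathcal S[k])-\Psi_{\tau_\ell}(\mathcal S^*[k])\big)/\tau_\ell$$
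is nonnegative. Write $\Phi_\ell=\Phi[\ell T]$. Call an epoch *busy* if it has a winner and *quiet* otherwise.

The next lemma measures the progress of an epoch against the inputs frozen at its start.

**Lemma 4.** Let $\ell\ge1$ and $\mathcal S^*=\mathcal S^*[\ell T]$. Let $\mathcal S',\tau'$ be the result of step 1 at instant $(\ell+1)T$, and put $\Phi'=(\Psi_{\tau'}(\mathcal S')-\Psi_{\tau'}(\mathcal S^*))/\tau'$. If epoch $\ell$ is busy, then $\Phi'\le\Phi_\ell-1/20$. If it is quiet, then $\Phi'\le2L-1/40$.

*Proof.* The busy case is Lemma 3.

In the quiet case, write $\mathcal S=\mathcal S_\ell=\mathcal S'$ and $\tau=\tau_\ell$, and let $(y,B)$ be the center. No input cut of $\mathcal S^*$ is violated. Together with (6), this makes $(y,B/(4\sqrt m))$ feasible for $\mathcal S^*$. Therefore
$$\Phi_\ell\le L,\qquad v(\mathcal S^*)\ge g(y)\ge v(\mathcal S)-m\tau.$$
Let $\sigma=\tau'/\tau\in[1/2,1]$. The objective for weight $\sigma\tau$ is $\sigma$ times the objective for weight $\tau$, plus $(1-\sigma)g$. Hence
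$$\Psi_{\sigma\tau}(\mathcal S)\le\sigma\Psi_\tau(\mathcal S)+(1-\sigma)v(\mathcal S).$$
Let $(\hat y,\hat B)$ be the center of $\mathcal S^*$ for weight $\tau$, and let $y^\circ$ be dual optimal for $\mathcal S^*$. The feasible pair $(\sigma\hat y+(1-\sigma)y^\circ,\sigma\hat B)$ gives
$$\Psi_{\sigma\tau}(\mathcal S^*)\ge\sigma\Psi_\tau(\mathcal S^*)+(1-\sigma)v(\mathcal S^*)+\sigma\tau m\log\sigma.$$
Subtracting and dividing by $\sigma\tau$,
$$\Phi'\le L+m\frac{1-\sigma}\sigma+m\log\frac1\sigma\le L+m(1+\log2).$$
The claim follows from (1). ∎

### C. Dynamic inputs

We now prove Theorem 1.

**Item 1.** This follows from (7).

**Item 2.** The matrix bound follows from $\mathcal C^*[k]\subseteq\mathcal U$, and the message size holds by construction.

For the number of cuts, note that (3) has $d=m(m+3)/2$ variables. For each $a\in\mathcal S$, consider the convex set of pairs that satisfy its constraint and have value above $\Psi_\tau(\mathcal S)$. These finitely many sets have empty intersection. By Helly's theorem, at most $d+1$ of them already do. The corresponding cuts, together with $\mathcal R_0$ and one input cut, form a model with the same value and at most $d+1+m$ cuts. Any other cut can be deleted in step 4.

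**Item 3.** Let $0\le j\le T$, and let $\tau$ be any weight used by the algorithm. Assumption 1 gives $\underline\theta^j\mathcal S^*[k+j]\subseteq\operatorname{cone}\mathcal S^*[k]$. By items 3 and 4 of Lemma 1,
$$\Psi_\tau(\mathcal S^*[k])\le\Psi_\tau(\mathcal S^*[k+j])+4Gj\log(1/\underline\theta).$$
Apply item 4 also to an arbitrary model $\mathcal S$, and use $4GT\varepsilon\le\tau/40$. This yields
$$\Psi_\tau(\overline\theta^{-j}\mathcal S)-\Psi_\tau(\mathcal S^*[k+j])\le\Psi_\tau(\mathcal S)-\Psi_\tau(\mathcal S^*[k])+\frac\tau{40}.\tag{8}$$
Steps 3 and 4 do not increase $\Psi_\tau$. Lemma 4 and (8) therefore give
$$\Phi_{\ell+1}\le\begin{cases}\Phi_\ell-1/40&\text{if epoch }\ell\text{ is busy},\\ 2L&\text{if epoch }\ell\text{ is quiet}.\end{cases}\tag{9}$$

To bound $\Phi_1$, take $\tau=\tau_1=G/m$. By (6), $\Psi_\tau(\mathcal S_1)\le\Psi_\tau(\mathcal S_1\cup\mathcal R)+L\tau$. The single matrix of $\mathcal S_1$ dominates $cA_i[T]$ for every $i$, where $c=\overline\theta^{-T}/\kappa$. Lemma 1 gives
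$$\Psi_\tau(\mathcal S_1\cup\mathcal R)\le\Psi_\tau(c\mathcal S^*[T])\le\Psi_\tau(\mathcal S^*[T])+4G\log(1/c).$$
Hence $\Phi_1\le L+4m\log\kappa+1/40$.

Since the potential is nonnegative, (9) shows that the first quiet epoch $\ell_0$ satisfies $\ell_0\le40\Phi_1+1$. In particular $(\ell_0+1)T\le K_0$. It also shows that $\Phi_\ell\le2L$ for all $\ell>\ell_0$, and that successive quiet epochs are at most $80L+1\le81L$ epochs apart.

Let $k\ge K_0$ lie in epoch $\ell$. At least $1+\lfloor(k-K_0)/(81LT)\rfloor$ quiet epochs have ended. Using (8) once more within epoch $\ell$, we obtain
$$\tau_\ell\le\max\Big\{\tau_{\min},\frac Gm2^{-(k-K_0)/(81LT)}\Big\},\qquad\Phi[k]\le2L+\frac1{40}.\tag{10}$$
Finally, $f(Q_i[k])\le v(\mathcal S[k])$. Item 3 of Lemma 1 and (1) give
$$f(Q_i[k])-f^*[k]\le2\tau_\ell\big(\Phi[k]+m\log2\big)\le5L\tau_\ell.$$
The lower bound in (4) follows from robustness.

**Item 4.** If $\varepsilon=0$, the inputs are constant and $\overline\theta=1$. Then $\mathcal C_i[k]=\mathcal H(\mathcal A)$ for a set $\mathcal A$ of inputs, so the error is either zero or at least $\Delta$. For the stated $k$, bound (4) is smaller than $\Delta$. ∎

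## VI. Optimal Tracking Error

This section proves Theorem 2, so $f=-\log\det$ and $G=n\log2$. The minimizer of $f$ on $\mathcal H(\mathcal A)$ is unique and lies in $\operatorname{co}\mathcal A$. By first-order optimality, $Q\in\operatorname{co}\mathcal A$ is the minimizer if and only if
$$\operatorname{tr}(Q^{-1}A)\le n\quad\text{for all }A\in\mathcal A.\tag{11}$$
In that case equality holds for each $A$ with positive weight in $Q$.

### A. Lower bounds

Choose agents $j$ and $i$ with distance $D$ from $j$ to $i$. The output $Q_i[k]$ does not depend on the inputs of $j$ after instant $k-D$.

Let a scalar $s$ equal $\overline\theta^D$ up to instant $k-D$. In each of the next $D$ steps, divide it by $\overline\theta$ in a first scenario and by $\underline\theta$ in a second. Keep it constant afterwards. Its value at instant $k$ is $1$ or $e^{D\varepsilon}$, respectively, and it always lies between these numbers.

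For the objective bound, give agent $j$ the input $sI/\overline p$ and all others $I/\overline p$. Both scenarios are admissible and produce the same $Q_i[k]$. Validity in the first forces $Q_i[k]\preceq I/\overline p$. In the second, $Q^*[k]=e^{D\varepsilon}I/\overline p$, so the error is at least $nD\varepsilon$.

For the norm bound, put $\beta=1/(2\underline p)$ and $\mu=\sqrt{1-e^{-D\varepsilon}}$. Then $\frac78D\varepsilon\le\mu^2\le\frac14$. Let $E(s)$ be block diagonal, with $\lfloor n/2\rfloor$ blocks $s\operatorname{diag}(1+\mu,1-\mu)$ and a final entry $1$ if $n$ is odd. Give agent $j$ the input $\beta E(s)$ and all others $\beta I$. All eigenvalues lie in $[\beta/2,2\beta]$, so these inputs are admissible.

We have $\operatorname{tr}E(1)=n$ and $\operatorname{tr}E(e^{D\varepsilon})^{-1}=n$. By (11), the optimum is $\beta I$ in the first scenario and $\beta E(e^{D\varepsilon})$ in the second. Their squared distance is
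$$\beta^2\lfloor n/2\rfloor\Big(\frac{\mu^2}{(1-\mu)^2}+\frac{\mu^2}{(1+\mu)^2}\Big)\ge\tfrac23\beta^2n\mu^2\ge\tfrac7{12}\beta^2nD\varepsilon.$$
The common output is at least half their distance from one of them. Since $\frac14\sqrt{7/12}>\frac16$, item 1 follows. ∎

### B. Attainment

Once the potential is bounded, a bounded number of inputs approximates the optimum to any fraction of $\tau$. These inputs can be collected in a single flooding pass.

**Lemma 5.** For each $n$ and $\alpha>0$ there is an integer $M$ with the following property. At any instant $s\ge T$, the model $\mathcal S[s]$ and the current weight $\tau$ determine a labeling of $\mathbb S^n$ with at most $M$ labels. Suppose $\Phi[s]\le3L$, and let $\mathcal A'\subseteq\{A_i[s]\}_i$ contain an input of each label that occurs among the inputs. Then
$$\min_{\mathcal H(\mathcal A[s]\cup\mathcal A')}f\le f^*[s]+\alpha m\tau.$$

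*Proof.* Write $\mathcal S=\mathcal S[s]$ and $\mathcal S^*=\mathcal S^*[s]$, with centers $(y,B)$ and $(\hat y,\hat B)$. Define the norm $|a|=\|Ba\|+|\langle y,a\rangle|$, and put $\xi=\alpha e^{-5L}/54$. By volume comparison, the unit sphere of this norm has a $\xi$-net with at most $M=\lceil(1+2/\xi)^m\rceil$ points. Choose one by a fixed rule. Label $A$ by the first net point within $\xi$ of $a(A)/|a(A)|$.

Let $y'$ be dual optimal for $\mathcal S\cup a(\mathcal A')\cup\mathcal R$. Then $g(y')$ is the minimum in the statement, and $g(y')\ge f^*[s]$. By Lemma 1,
$$g(y)-g(y')\le v(\mathcal S)-f^*[s]\le2\tau(3L+m\log2).$$
Thus $((y+y')/2,B/2)$ is feasible for $\mathcal S$ and, by (1), has value within $4L\tau$ of the maximum. Lemma 2 gives $|\langle y-y',a\rangle|\le\sqrt8\,e^{2L}\|Ba\|$. Hence
$$|\langle y',a\rangle|\le3e^{2L}|a|\qquad\text{for all }a\in\mathbb R^m.\tag{12}$$

The pair $(\hat y,\hat B)$ is also feasible for $\mathcal S$, with value within $3L\tau$ of the maximum. The first inequality of Lemma 2 gives $\|Ba\|\le4e^{3L}\|\hat Ba\|$. The second then gives $|\langle y-\hat y,a\rangle|\le4e^{3L}\|\hat Ba\|$. Therefore
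$$|a|\le9e^{3L}\langle\hat y,a\rangle\qquad\text{for all }a\in\mathcal S^*.\tag{13}$$

For an input cut $a\in\mathcal S^*$, choose $a'\in a(\mathcal A')$ with the same label. Their normalizations are within $2\xi$ of each other, and $\langle y',a'\rangle\ge0$. By (12) and (13),
$$\langle y',a\rangle\ge-6\xi e^{2L}|a|\ge-\alpha\langle\hat y,a\rangle.$$
Both $y'$ and $\hat y$ are nonnegative on $\mathcal R$. So $(y'+\alpha\hat y)/(1+\alpha)$ is dual feasible for $\mathcal S^*$. Concavity and Lemma 1 give
$$(1+\alpha)f^*[s]\ge g(y')+\alpha g(\hat y)\ge g(y')+\alpha\big(f^*[s]-m\tau\big).\qquad∎$$

We now prove item 2 of Theorem 2. Set
$$w=\lceil8/\gamma\rceil,\quad c_0=\frac1{160mw},\quad\alpha=\frac\gamma{640mw},\quad b=\lceil\gamma D/4\rceil,\quad\Lambda=\lfloor(1+\gamma/2)D\rfloor.$$
Run Algorithm 1 with $T=wD$ and $\tau_{\min}=160\,GT\varepsilon\le G/m$. Then $\alpha m\tau_{\min}\le\gamma nD\varepsilon/4$.

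*The extension.* Call each multiple $s\ge T$ of $b$ a *launch*. At a launch, agent $i$ creates the *token* $(s,\text{label of }A_i[s])$, with $A_i[s]$ as its payload. Copies of a token may have different payloads, and each agent keeps the first copy it obtains. The token is alive in rounds $s+1,\dots,s+\Lambda$.

At most $2\Lambda/b+1\le13/\gamma$ launches have lifetimes that meet a given one. So at most $M'=\lceil13/\gamma\rceil M$ tokens are alive at some time during the life of a given token. A token is transmitted as its payload, tagged with $s/b$ modulo $\lceil13/\gamma\rceil$. The receiver recomputes the label.

At instant $k$, an agent takes the latest launch $s\le k-\Lambda$, if there is one. Let $\mathcal A'$ be the payloads it has kept from that launch. It adds $\overline\theta^{-(k-s)}(\mathcal A[s]\cup\mathcal A')$ to the matrices that generate $\mathcal C_i[k]$. This is valid by (7).

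*The error.* Suppose that every token reaches every agent during its life. By (10), $\tau=\tau_{\min}$ and $\Phi[s]\le3L$ once $s\ge K_0+81LT\log_2(c_0/(D\varepsilon))$. Also $k-s\le\Lambda+b-1\le(1+3\gamma/4)D$. Lemma 5 and the inclusion $\underline\theta^{k-s}\mathcal C^*[k]\subseteq\mathcal C^*[s]$ give
$$\begin{aligned}f(Q_i[k])&\le f^*[s]+\alpha m\tau_{\min}+n(k-s)\log\overline\theta\\&\le f^*[k]+\alpha m\tau_{\min}+n(k-s)\varepsilon\le f^*[k]+(1+\gamma)nD\varepsilon.\end{aligned}$$
The norm bound follows from (5), and the transient has the stated form.

*Delivery on any network.* Each agent sends all its live tokens in every round. Since $\Lambda\ge D$, they arrive in time. Including the message of Algorithm 1, $M_0=M'+1$ matrices suffice.

*Delivery on a fixed graph with one matrix.* Reserve the rounds divisible by $w$ for Algorithm 1. Each epoch contains $D$ of them, which is enough to flood its proposals. In every other round, called *free*, each agent sends one live token that it holds and has not yet sent, if it has one. For $D\ge D_0=4(M'+2)/\gamma$, the number of free rounds in a lifetime is at least
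$$(1-1/w)\Lambda-1\ge(1+\gamma/4)D-2\ge D+M'.$$

Fix a token $x$, and number the free rounds from its launch as $1,2,\dots$. Let $X$ be the set of tokens alive at some time during its life, so $|X|\le M'$. Say that a token of $X$ is *finished* at an agent after $\rho$ if the agent has sent it by free round $\rho$, or if it expires before free round $\rho+1$.

Take a path $i_0,\dots,i_h$ from a creator of $x$, with $1\le h\le D$. We claim that, for $0\le l<h$ and $0\le t\le M'$, either $x$ or at least $t$ tokens of $X$ are finished at $i_l$ after $t+l$.

We use induction on $t+l$. The case $t=0$ is trivial. For $t\ge1$, the claim for $(t-1,l)$ lets us assume that, after $t+l-1$, exactly $t-1$ tokens are finished at $i_l$ and $x$ is not among them. Then $i_l$ holds an unfinished token:

- If $l=0$, it holds $x$.
- If $l>0$, the claim for $(t,l-1)$ gives a token finished at $i_{l-1}$ but not at $i_l$. That token has not expired, so $i_{l-1}$ has sent it to $i_l$.

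In both cases $i_l$ sends a new token of $X$ in free round $t+l$, which proves the claim.

Taking $t=M'$ and $l=h-1$ shows that $x$ is finished at $i_{h-1}$ after $M'+h-1$. It is still alive in free round $M'+h$, so it was sent to $i_h$. This completes the proof of Theorem 2. ∎

## VII. Illustrative Examples

We compare with the algorithm of [1]. It starts from $Q_i[0]=A_i[0]$ and sets
$$Q_i[k]=\arg\min\Big\{f(Q):Q\in\mathcal H\big(\{A_i[k]\}\cup\{\overline\theta^{-1}Q_j[k-1]:j\in\mathcal N_i\}\big)\Big\},\tag{14}$$
where $\mathcal N_i$ contains $i$ and its neighbors. We use $f=-\log\det$, one of the objectives proposed there, and
$$A_+=\operatorname{diag}(3/2,1/2),\qquad A_-=\operatorname{diag}(1/2,3/2).$$
In both examples $Q^*=I$, by (11). The obstruction is the zigzagging familiar from the Frank–Wolfe method [17].

### A. Constant inputs

**Proposition 1.** On a path of four agents with inputs $A_+,\ 0.9I,\ 0.9I,\ A_-$ and $\overline\theta=1$, recursion (14) has $Q_i[k]\ne Q^*$ for all $i$ and $k$.

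*Proof.* The case $k=0$ is clear. At $k=1$ every agent can choose $0.9I$, and later it can keep its estimate. Thus $\det Q_i[k]\ge0.81$ for $k\ge1$.

We show by induction that $\operatorname{tr}Q_i[k]<2$ for $k\ge1$. All matrices available to an agent in (14) have trace below $2$, except for copies of at most one of $A_+$ and $A_-$. This follows from the graph when $k=1$, and from the induction hypothesis afterwards. A convex combination of trace $2$ would therefore equal $A_+$ or $A_-$. Both have determinant $0.75<0.81$, a contradiction. ∎

The finite-time assertion of [1] therefore fails for this objective. Algorithm 1 is exact in finite time on the same instance, by Theorem 1.

### B. Dynamic case

To tolerate varying inputs, (14) is run with $\overline\theta>1$. The discount alone then causes an error of order $\sqrt{\log\overline\theta}$.

**Proposition 2.** For two adjacent agents with constant inputs $A_+$ and $A_-$, recursion (14) satisfies
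$$\limsup_{k\to\infty}\big(f(Q_1[k])-f^*\big)\ge\min\Big\{\tfrac1{16},\ \tfrac13\sqrt{1-1/\overline\theta}\Big\}.$$

*Proof.* Put $\rho=1/\overline\theta$. By symmetry, $Q_1[k]=\operatorname{diag}(z_k+x_k,z_k-x_k)$ with $z_k\le1$, and $Q_2[k]$ has the two entries exchanged. For some $\lambda_k\in[0,1]$ and $|\xi_k|\le|x_{k-1}|$,
$$z_k=\lambda_k+(1-\lambda_k)\rho z_{k-1},\qquad x_k=\lambda_k/2+(1-\lambda_k)\rho\xi_k.$$
Suppose the error is at most $\delta\le1/16$ for all large $k$. Then $z_k^2-x_k^2\ge e^{-\delta}$, so $1-z_k\le\delta/2$ and $|x_k|\le1/4$.

If $\lambda_k=0$, optimality gives $x_k=0$. If $\lambda_k>0$, equality in (11) for $A_+$ reads $x_k(1/2-x_k)=z_k(1-z_k)$. In both cases $|x_k|\le2\delta$. Hence $\lambda_k\le8\delta\le1/2$ for all large $k$, and
$$z_k-z_{k-1}=\lambda_k(1-z_{k-1})-(1-\lambda_k)(1-\rho)z_{k-1}\le4\delta^2-\tfrac{31}{64}(1-\rho).$$
The sequence $z_k$ is bounded below, so the right side is nonnegative. Thus $\delta\ge\frac13\sqrt{1-\rho}$. ∎

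With $\underline\theta=1$ and $\varepsilon\to0$, the error of (14) on this instance is $\Omega(\sqrt\varepsilon)$, while that of Algorithm 1 is $O(\varepsilon)$.

## VIII. Conclusions

The outer Löwner–John approximation can be tracked with one matrix per message and an objective error linear in $D\varepsilon$, independently of the number of agents. For the log-determinant and small $D\varepsilon$, the lower bound $nD\varepsilon$ can be approached within any factor $1+\gamma$, with messages whose size depends only on $n$ and $\gamma$. The constants $M_0$ and $D_0$ in that result grow at least exponentially with the dimension in our construction, whereas Algorithm 1 has polynomial constants. With one matrix per message on small-diameter or time-varying graphs, a factor $O(n^2\log n)$ remains between our upper and lower bounds on the objective error.
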